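# What epoch checkpoints reveal about the data: a phase transition for stochastic gradient descent without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic gradient descent without replacement or reshuffling (SGDo) can be modeled by a differential equation driven by epoched Brownian motion, in which one Brownian path represents the training data. We ask whether the parameter values saved at the ends of the epochs determine this path. For logistic regression with one binary covariate, constant learning rate $h$ and label noise variance $\sigma_\varepsilon^2$, we prove that they do if and only if $\sigma^2:=h\sigma_\varepsilon^2\le 2$. Above this threshold, the data in a short window are almost independent of all checkpoints. Over windows of length $\delta$ away from the start of the epoch, the largest total variation distance from independence is $\delta^{1/2-1/\sigma^2+o(1)}$. The proof identifies the map performed by one epoch with a Schramm–Loewner evolution and establishes a mixing estimate between its hull and its driving function. The threshold carries over to SGDo in a scaling limit. For linear regression with learning rates proportional to $1/(1+n)$, the answer depends instead on an arithmetic condition.

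# 1 Introduction

Let $(x_0,y_0),\dots,(x_{N-1},y_{N-1})$ be an i.i.d. sample from the generalized linear model

$$y=g(\theta x)+\varepsilon,\qquad g(v)=\frac1{1+e^{-v}},$$

where $\theta\in\mathbb R$, $x\in\{-1,1\}$, $\mathbb E[\varepsilon|x]=0$ and $\mathbb E\varepsilon^2=\sigma_\varepsilon^2>0$. We fit $\theta$ with the logistic loss $\ell_{(x,y)}(v)=\log(1+e^{vx})-yvx$, reading the sample in the same order in every epoch. With a constant learning rate $h$, this gives the SGDo recursion

$$\chi_{n+1}=\chi_n-h\,\ell'_{(x_{n\bmod N},\,y_{n\bmod N})}(\chi_n).\tag{1.1}$$

Ankirchner and Perko [1] describe such recursions by means of a Brownian motion $W$ on $[0,T]$, where $T=Nh$, and the *epoched Brownian motion*

$$\hat W^T_t=W_{t-\lfloor t/T\rfloor T}+\lfloor t/T\rfloor W_T .$$

For (1.1) their construction leads to

$$dX_t=-\big(g(X_t)-g(\theta)\big)\,dt+\sigma\,d\hat W^T_t,\qquad \sigma^2=h\sigma_\varepsilon^2,\tag{1.2}$$

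understood pathwise, with a deterministic initial value.

Suppose that we only see the *checkpoints* $X_T,X_{2T},X_{3T},\dots$. If the driver were an ordinary Brownian motion, they would leave the path inside each epoch undetermined. In (1.2), however, every checkpoint is a measurement of the same path $W$. Do the checkpoints, taken together, determine the data?

We show that they do exactly when $\sigma^2\le2$, and we find the exponent that governs how much they reveal when $\sigma^2>2$. The cause lies off the real axis. The logistic function has a pole at $i\pi$, near which (1.2) resembles a reverse Loewner equation. In fact, the checkpoints carry the same information as the conformal map of a Schramm–Loewner evolution (SLE) with parameter $\kappa=2\sigma^2$ at a single time. For $\kappa\le4$ the hull of this map is a simple curve, which records its own history. For $\kappa>4$ the curve swallows its past.

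Earlier work on epoched Brownian motion concerns limiting distributions [1], scaling limits of shuffled random walks [13] and almost sure convergence rates [14]. It is known that a Brownian path is determined by all of its iterated integrals [9], and that under a rank condition a rough driver is determined by the solution flow observed over arbitrarily short intervals [2]. Here we observe one orbit of one scalar equation, once per epoch. In the privacy literature, Balle et al. [3] reconstruct one training point of a generalized linear model when all others are known, and Cairney-Leeming et al. [5] find a transition for reconstructing a point from a privatized high-dimensional model. In our setting the whole data path is unknown, and no noise is added during or after training.

On the SLE side, the transition from simple to non-simple curves is due to Rohde and Schramm [15]. Our change of variables is a version of the passage from dipolar SLE [4] to chordal SLE with a force point [17]. We also use the coupling with the Gaussian free field of Dubédat [6] and Miller and Sheffield [11]. That theory already shows that for $\kappa>4$ the curve remains random given its outer boundary (see also [12, Section 2.2]). To our knowledge, the connection with SGDo and the sharp mixing exponent between hull and driving function are new.

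# 2 Main result

Since $g(-v)=1-g(v)$ and $x=\pm1$, we have $\ell'_{(x,y)}(v)=g(v)-g(\theta)-x\varepsilon$. Thus (1.1) reads

$$\chi_{n+1}=\chi_n-h\big(g(\chi_n)-g(\theta)\big)+h\,x_{n\bmod N}\,\varepsilon_{n\bmod N}.\tag{2.1}$$

The noise is exactly additive. The discrete counterpart of $W$ is the piecewise linear path $W^N$ with $W^N_{nh}=\sigma^{-1}h\sum_{k<n}x_k\varepsilon_k$.

We measure the dependence between two random variables by

$$\beta(Y,V):=\|\mathcal L(Y,V)-\mathcal L(Y)\otimes\mathcal L(V)\|=\mathbb E\|\mathcal L(Y|V)-\mathcal L(Y)\|,$$

where $\|\cdot\|\in[0,1]$ is the total variation distance. Write $W[s,t]:=(W_r-W_s)_{r\in[s,t]}$. The *leakage* of the window $[t-\delta,t]$ is

$$L(t,\delta):=\beta\big(W[t-\delta,t],\,(X_{mT})_{m\ge1}\big).$$

**Theorem 2.1.** *Let $T,\sigma>0$ and $\theta,X_0\in\mathbb R$, and let $X$ solve (1.2).*

*(a) If $\sigma^2\le2$, then for every $m_0\in\mathbb N$ the path $W[0,T]$ is almost surely equal to a measurable function of $(X_{mT})_{m\ge m_0}$. In particular, every window has leakage $1$.*

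*(b) If $\sigma^2>2$, then for every $t_0\in(0,T]$,*

$$\sup_{t_0\le t\le T}L(t,\delta)=\delta^{\frac12-\frac1{\sigma^2}+o(1)},\qquad\delta\downarrow0.$$

*Moreover, for $0\le s<t\le T$, the conditional law of $W[s,t]$ given all checkpoints almost surely has no atoms.*

Part (a) says that discarding any finite number of early checkpoints hides nothing. In part (b), a window is masked by the data that precede it in the epoch, which is why we keep $t$ away from $0$. For Bernoulli labels, $\sigma_\varepsilon^2=g'(\theta)$ is the curvature of the risk at $\theta$. Case (a) then covers every learning rate up to the stability limit $2/g'(\theta)$ of gradient descent. With small learning rates, case (b) requires heavily perturbed labels.

It is remarked in [1] that an epoch can be treated by Itô calculus after adding its initial checkpoint to the filtration of $W$. In case (a) one cannot add all checkpoints at once. The path $W$ would be known at time $0$, so it would no longer be a semimartingale.

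For the algorithm itself, the threshold decides whether reconstruction can be stable as the sample grows.

**Corollary 2.2.** *Fix $T$, $\sigma$, $\chi_0$ and the law of $x\varepsilon/\sigma_\varepsilon$. Let $h=T/N$ and $\sigma_\varepsilon^2=\sigma^2/h$. Then*

$$\inf_{m,\Psi}\ \lim_{N\to\infty}\mathbb E\Big[1\wedge\big\|\Psi(\chi_N,\chi_{2N},\dots,\chi_{mN})-W^N\big\|_\infty\Big]=0$$

*if and only if $\sigma^2\le2$. The infimum runs over $m\in\mathbb N$ and Lipschitz maps $\Psi:\mathbb R^m\to C[0,T]$.*

In the linear model of [1], the noise level plays no role.

**Proposition 2.3.** *Let $\Sigma\in\mathbb R^{d\times d}$ be symmetric and positive-definite, let $W$ be $d$-dimensional, and let*

$$dX_t=-u_t\Sigma(X_t-\theta)\,dt+u_t\sigma\sqrt\Sigma\,d\hat W^T_t.$$

*(a) If $u=1$, then all checkpoints are functions of $X_T$, and they do not determine $W[0,T]$.*

*(b) If $u_t=1/(1+t/h)$, then the checkpoints determine $W[0,T]$ if and only if no eigenvalue of $h\Sigma$ is an integer.*

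# 3 Logistic differential equations driven by epoched Brownian motion

Let $\mathbb H$ be the upper half-plane and $B_r=\{|z|<r\}$. For a continuous real function $\xi$ with $\xi_0=0$, the centered Loewner equation is

$$f_t(z)=z+\int_0^t\frac{2}{f_s(z)}\,ds-\xi_t,\qquad z\in\mathbb C\setminus\{0\}.\tag{3.1}$$

It is solved up to the *swallowing time* $\tau_z$, at which $f_t(z)$ reaches $0$. The *hull* is $K_t=\{z\in\mathbb H:\tau_z\le t\}$, and $f_t$ maps $\mathbb H\setminus K_t$ conformally onto $\mathbb H$. We use the following facts from [7, Chapters 3, 4 and 6] and [15], with [8] for $\kappa=8$.

**(L1)** Put $R_t=4\max(\sqrt t,\sup_{s\le t}|\xi_s|)$. Then $K_t\subset\overline B_{R_t}$, and $|f_t(z)-z|\le4R_t$ whenever $\tau_z>t$.

**(L2)** If $\xi/\sqrt\kappa$ is a standard Brownian motion, the chain is called SLE$_\kappa$. It is invariant under Brownian scaling. There is a continuous curve $\gamma$, tending to $\infty$, such that $\mathbb H\setminus K_t$ is the unbounded component of $\mathbb H\setminus\gamma[0,t]$. For $\kappa\le4$ the curve is simple and $K_t=\gamma(0,t]$.

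**(L3)** Let $\kappa>4$, $\alpha:=1-4/\kappa$ and $x>0$. Then $\tau_x$ is the time at which $\gamma$ first hits $[x,\infty)$. The process $f_t(x)/\sqrt\kappa$ is a Bessel process of dimension $2-\alpha$. Hence $f_{t\wedge\tau_x}(x)^\alpha$ is a local martingale, $\tau_1$ has a positive density on $(0,\infty)$, and $\mathbb E\tau_{\pm x}^{a/2}=C_ax^a<\infty$ for $0<a<\alpha$.

Let $\Phi:\mathbb R\to\mathbb R$ be the *epoch map*, which sends an initial value of (1.2) to the solution at time $T$. It is an increasing bijection, and $X_{(m+1)T}=\Phi(X_{mT})$ for all $m$. For $s\in[0,T]$ define

$$\omega_s=g(\theta)s+\sigma(W_T-W_{T-s}),\qquad c(s)=\frac12\int_0^se^{-2\omega_r}dr,$$

$$\xi_{c(s)}=1-e^{-\omega_s}+\int_0^se^{-\omega_r}dr.\tag{3.2}$$

Let $(f_t)$ be the Loewner chain driven by this $\xi$. Put $\tau^*=c(T)$ and $f_*=f_{\tau^*}$.

**Lemma 3.1.** *For $s\in[0,T]$ and $v\in\mathbb R$,*

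$$f_{c(s)}(1)=e^{-\omega_s},\qquad f'_{c(s)}(1)=e^{-s},\tag{3.3}$$

$$\frac{f_*\big(1/g(\Phi(v))\big)}{f_*(1)}=\frac1{g(v)}.\tag{3.4}$$

*Proof.* In the clock $s$, equation (3.1) becomes

$$Z_s=Z_0+\int_0^s\frac{e^{-2\omega_r}}{Z_r}\,dr-\xi_{c(s)}.\tag{3.5}$$

By (3.2), $Z=e^{-\omega}$ is the solution with $Z_0=1$. Differentiating in the initial value gives $\partial_s\log f'_{c(s)}(1)=-e^{-2\omega_s}/Z_s^2=-1$. This proves (3.3).

Now let $X$ start at $v$, and put $\bar X_s=X_{T-s}$. Then $\bar X_s+\omega_s$ has derivative $g(\bar X_s)$. For $Z_s:=e^{-\omega_s}/g(\bar X_s)$ we have $Z_s-e^{-\omega_s}=e^{-\bar X_s-\omega_s}$. Therefore

$$\partial_s(Z_s-e^{-\omega_s})=-g(\bar X_s)(Z_s-e^{-\omega_s})=\frac{e^{-2\omega_s}}{Z_s}-e^{-\omega_s}.$$

So $Z$ solves (3.5), and $Z_T=f_*(Z_0)$ is (3.4). □

By (3.3), the paths $\omega|_{[0,s]}$ and $\xi|_{[0,c(s)]}$ determine each other, and

$$\tau^*=\inf\{t:f_t'(1)=e^{-T}\}<\tau_1.\tag{3.6}$$

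**Lemma 3.2.** *For every $m_0$, the random variables $(X_{mT})_{m\ge m_0}$, $\Phi$ and $f_*$ generate the same $\sigma$-field $\mathcal C$, up to null sets. The hull $K_{\tau^*}$ is $\mathcal C$-measurable.*

*Proof.* The function $G=f_*/f_*(1)$ is meromorphic in a neighborhood of the arc $[1,\infty]$ of the Riemann sphere. Since $f_*(z)/z\to1$ at $\infty$, the restriction of $G$ to $(1,\infty)$ determines $f_*$ near $\infty$. By analytic continuation it determines $f_*^{-1}$ on $\mathbb H$, and hence $K_{\tau^*}$. Thus, by (3.4), $\Phi$ and $f_*$ determine each other. Clearly $\Phi$ determines the checkpoints.

Conversely, $X_T$ has a density by Girsanov's theorem, so $X_T\ne X_0$ almost surely. On this event the points $U_m=1/g(X_{mT})$ are strictly monotone in $m$. They converge in $[1,\infty]$ and satisfy $G(U_{m+1})=U_m$. By the identity theorem, two paths $W$ with the same $(U_m)_{m\ge m_0}$ have the same $G$.

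It remains to address measurability. If a Borel map on a standard Borel space is constant on the fibers of another Borel map, then it is a Borel function of that map, by Lusin's separation theorem. □

**Lemma 3.3.** *There is a probability measure $\mathbb Q\sim\mathbb P$ under which $(f_t)_{t\le\tau^*}$ is an SLE$_\kappa$ with $\kappa=2\sigma^2$, stopped at the time (3.6). The density $\Lambda=d\mathbb P/d\mathbb Q$ is $\mathcal C$-measurable, and $\Lambda$, $1/\Lambda$ and $1/\tau^*$ have moments of all orders.*

*Proof.* By the Cameron–Martin theorem, we can choose $\mathbb Q$ so that $\omega_s=(\sigma^2/2-1)s+\sigma\tilde W_s$ for a $\mathbb Q$-Brownian motion $\tilde W$. The density is a constant times a power of $e^{-\omega_T}=f_*(1)$. Itô's formula gives

$$d\xi_{c(s)}=e^{-\omega_s}\big(d\omega_s-\tfrac{\sigma^2}2ds+ds\big)=\sigma e^{-\omega_s}d\tilde W_s.$$

This martingale has quadratic variation $2\sigma^2c(s)$, so the Dambis–Dubins–Schwarz theorem applies. Finally, $\tau^*\ge\frac T2\exp(-2\max\omega)$. □

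From now on we continue the SLE beyond $\tau^*$ on an extended probability space.

# 4 Proof of the main result

Part (a) follows quickly from Section 3. Part (b) rests on the following statement about SLE alone. In Sections 4.1 and 4.2 we work under $\mathbb Q$ and assume $\kappa>4$. Constants may depend on $\kappa$, $T$ and the exponents involved.

**Proposition 4.1.** *Let $\kappa>4$, and let $\xi^\rho$ be the driving function of SLE$_\kappa$, stopped when $\gamma$ leaves $B_\rho$. For every $a\in(0,\alpha)$ there is a constant $C$ such that*

$$\beta_{\mathbb Q}(\xi^\rho,f_*)\le C\rho^a,\qquad0<\rho\le1/4.$$

## 4.1 The time needed to swallow a half-disc

Let $S=\sup\{\tau_z:z\in\mathbb H\cap\overline B_1\}$. This stopping time is finite, because $\gamma$ tends to $\infty$ and hits both half-axes at arbitrarily late times. We need $S$ to have the same moments as the swallowing time of a single point. The key is that the surviving part of the half-disc always has a small cover.

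**Lemma 4.2.** *For every $b\in(0,1]$ there is a deterministic constant $C_b$ with the following property. For each $t$, the set*

$$\Gamma_t=\{w\in\overline{\mathbb H}:|f_t^{-1}(w)|\le1\}$$

*is covered by finitely many closed discs with centers $w_j\in\Gamma_t\cap\mathbb R$ and radii $d_j$ satisfying $\sum_jd_j^b\le C_b$.*

*Proof.* Since the hull is generated by a curve, $F=f_t^{-1}$ is continuous on $\overline{\mathbb H}$. So $\Gamma_t$ is compact. Let $\Gamma$ be the union of $\Gamma_t$ and its mirror image in $\mathbb R$. We claim that its logarithmic capacity satisfies $\operatorname{cap}\Gamma\le1$.

For $R>1$, extend $\min(1,\log^+|F|/\log R)$ to $\mathbb C$ by reflection. This continuous function vanishes on $\Gamma$, and by (L1) it equals $1$ for $|w|\ge R+4R_t$. By conformal invariance its Dirichlet integral is at most $2\pi/\log R$. If $\operatorname{cap}\Gamma>0$, the smallest Dirichlet integral under these two constraints is the condenser capacity, which is

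$$\frac{2\pi}{\log R-\log\operatorname{cap}\Gamma+o(1)},\qquad R\to\infty.$$

The claim follows.

By Fekete's theorem there is now a monic polynomial $P$, of some degree $n$, with $|P|\le2^n$ on $\Gamma$. Cartan's lemma (see [10]) covers $\{|P|\le2^n\}$ by finitely many open discs such that the sum of the $b$-th powers of their diameters is bounded in terms of $b$ alone.

Let $V$ be a component of the union of these discs that meets $\Gamma_t$. Then $V\cap\Gamma_t$ is compact. It contains a real point, since otherwise $|F|$ would have a local minimum in $\mathbb H$, where $F$ has no zeros. Cover $V$ by one disc around this point, with radius the sum of the diameters of the discs in $V$. The bound is preserved because $d\mapsto d^b$ is subadditive. □

**Lemma 4.3.** *For $0<a<\alpha$ we have $\mathbb ES^{a/2}<\infty$.*

*Proof.* Fix $t>0$ and put $M=1+4R_t$. This variable has all moments, and $\Gamma_t\subset\overline B_M$ by (L1). The Markov property and scaling give

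$$S\le t+\mathbf 1_{\{S>t\}}M^2S',$$

where $S'$ is a copy of $S$ independent of $\xi|_{[0,t]}$. For $b\in(0,a]$ and $n\in\mathbb N$ it follows that

$$\mathbb E(S\wedge n)^{b/2}\le t^{b/2}+\mathbb E\big[\mathbf 1_{\{S>t\}}M^b\big]\,\mathbb E(S\wedge n)^{b/2}.$$

Choose $t$ with $\mathbb Q(S>t)<1$, and then $b$ so small that $\mathbb E[\mathbf 1_{\{S>t\}}M^b]<1$. Letting $n\to\infty$ gives $\mathbb ES^{b/2}<\infty$.

We keep this $b$ and let $t$ be arbitrary again. Put $\varphi(s)=\min(s^{a/2},ns^{b/2})$. This function is increasing and subadditive. It satisfies $\mathbb E\varphi(S)<\infty$ and

$$\varphi(\lambda^2s)\le(\lambda^a+\lambda^b)\varphi(s),\qquad\lambda>0.$$

Condition on $\xi|_{[0,t]}$, on the event $\{S>t\}$. Take the discs from Lemma 4.2, and let $\tilde f_s=f_{t+s}\circ f_t^{-1}$, which is a new SLE$_\kappa$. Let $\vartheta_j$ be the first time at which $|\tilde f_s(w_j)|\le2d_j$. Then $\vartheta_j\le\tilde\tau_M+\tilde\tau_{-M}$. For $z\ne w_j$ in the $j$-th disc,

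$$\partial_s\log|\tilde f_s(z)-\tilde f_s(w_j)|=-2\operatorname{Re}\frac1{\tilde f_s(z)\tilde f_s(w_j)}.$$

The right side is negative as long as $s<\vartheta_j$ and the distance on the left is at most $d_j$. So this distance stays at most $d_j$, and at time $\vartheta_j$ the image of the disc lies in $\overline B_{3d_j}$. The strong Markov property now yields

$$S\le t+\tilde\tau_M+\tilde\tau_{-M}+\sum_j9d_j^2S_j,$$

where each $S_j$ has the law of $S$ under the conditioning. We do not need the $S_j$ to be independent.

The sum $\sum_j\big((3d_j)^a+(3d_j)^b\big)$ is bounded by a constant $C'$ depending only on $a$ and $b$. Applying $\varphi$ and (L3), we obtain

$$\mathbb E\varphi(S)\le t^{a/2}+2C_a\mathbb EM^a+C'\,\mathbb Q(S>t)\,\mathbb E\varphi(S).$$

Choose $t$ with $C'\mathbb Q(S>t)\le1/2$, absorb the last term, and let $n\to\infty$. □

## 4.2 Decoupling the hull from its beginning

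A swallowed part of the curve could still influence the shape of the outer boundary. To bound this influence, we couple $\gamma$ as in [11] with a field $\mathfrak h$ on $\mathbb H$, which is a zero-boundary Gaussian free field plus a deterministic harmonic function. Let $\mathcal G_r$ be the $\sigma$-field generated by $\mathfrak h$ on $\mathbb H\setminus\overline B_r$. We need three properties of the coupling.

**(G1)** The curve $\gamma$ is a function of $\mathfrak h$. For a finite stopping time $\tau$, the increments of $\xi$ after $\tau$ are a function of $f_\tau$ and of $\mathfrak h$ on $\mathbb H\setminus K_\tau$. This follows from [11, Theorems 1.1 and 1.2].

**(G2)** For $x>0$ there is a flow line $\zeta_x$ of $\mathfrak h$, started at $x$ and stopped on hitting $(-\infty,0)$, with two properties. The unbounded component of $\mathbb H\setminus\zeta_x$ is $\mathbb H\setminus K_{\tau_x}$, and $\zeta_x\subset\overline{\mathbb H\setminus K_t}$ for every $t<\tau_x$. This is SLE duality [11, Theorem 1.4 and Section 7.4.3], applied to the counterflow line from $0$ to $x$. That line agrees with $\gamma$ until $\tau_x$, and $\zeta_x$ is the initial part of its boundary on the side facing $\infty$.

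**(G3)** The path $\xi^\rho$ is a function of $\mathfrak h$ on $\mathbb H\cap B_{2\rho}$. The event $\{\zeta_x\cap\mathbb H\cap B_{2r}=\emptyset\}$ belongs to $\mathcal G_r$, and $\zeta_x$ is $\mathcal G_r$-measurable on it.

Property (G3) holds because stopped hulls and flow lines are local sets determined by the field [11, Theorems 1.1 and 1.2]. Indeed, let $V$ be open. The event that a local set avoids $V$, together with the set on that event, is conditionally independent of $\mathfrak h$ given the field outside $V$ [16, Lemma 3.9]. If it is also a function of $\mathfrak h$, it must be a function of the field outside $V$.

**Lemma 4.4.** *There are events $A_r\in\mathcal G_r$, $0<r\le1$, which increase as $r$ decreases, such that $f_*$ is $\mathcal G_r$-measurable on $A_r$. For every $a\in(0,\alpha)$ we have $\mathbb Q(A_r^c)\le Cr^a$.*

*Proof.* Let $A_r$ be the event that some rational $x>0$ satisfies

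$$\zeta_x\cap\mathbb H\cap B_{2r}=\emptyset\qquad\text{and}\qquad\tau_x\le\tau^*.$$

Suppose that the first condition holds. By (G2) and (G3), the hull $K_{\tau_x}$ is determined by $\mathcal G_r$ and contains $\mathbb H\cap B_{2r}$. The hull determines $f_{\tau_x}$, because the tip $\gamma(\tau_x)$ is its rightmost real point. By (G1), $\mathcal G_r$ then determines $(f_t)_{t\ge\tau_x}$.

The second condition means that $\tau_x<\tau_1$ and $f'_{\tau_x}(1)\ge e^{-T}$, so it can be read off from $f_{\tau_x}$. If it holds, then (3.6) recovers $f_*$ from $(f_t)_{t\ge\tau_x}$. This proves the measurability statements.

Next, let $\tau$ be the time at which all of $\mathbb H\cap\overline B_{3r}$ has been swallowed. It has the law of $9r^2S$. Fix $a'\in(a,\alpha)$. Lemma 4.3 and the Burkholder–Davis–Gundy inequality give

$$\mathbb ER_\tau^{a'}\le C\,\mathbb E\tau^{a'/2}\le Cr^{a'}.$$

Choose a rational $x\in(2R_\tau,3R_\tau)$ as a measurable function of $R_\tau$. By (L1), $\tau_x>\tau$ and $f_\tau(x)\le7R_\tau$. Hence $\zeta_x$ avoids $B_{2r}$ by (G2). The strong Markov property and (L3) give $\mathbb E\tau_x^{a'/2}\le Cr^{a'}$. For $\epsilon>0$ we conclude that

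$$\mathbb Q(A_r^c)\le\mathbb Q(\tau_x>r^\epsilon)+\mathbb Q(\tau^*<r^\epsilon)\le Cr^{a'(1-\epsilon/2)}+C_\epsilon r,$$

using the negative moments of $\tau^*$. Taking $\epsilon$ small finishes the proof. □

**Lemma 4.5.** *Let $4\rho\le r$ and $D_r=\|\mathcal L(\xi^\rho|\mathcal G_r)-\mathcal L(\xi^\rho)\|$. Then $(\mathbb ED_r^q)^{1/q}\le C_q\,\rho/r$ for every $q\ge1$.*

*Proof.* By (G3), it suffices to prove the bound with $\mathfrak h|_{\mathbb H\cap B_{2\rho}}$ in place of $\xi^\rho$. In the coordinates $z=e^{-s+i\phi}$, the covariance of the field is

$$\sum_{k\ge1}\frac2ke^{-k|s-s'|}\sin(k\phi)\sin(k\phi').$$

Its centered and normalized sine coefficients are thus independent stationary Ornstein–Uhlenbeck processes $O_k(s)$, with variance $1$ and rate $k$.

Put $\lambda=2\rho/r\le1/2$ and $N_k=O_k(-\log r)$. By the Markov property, the distance to be bounded is the one between

$$\bigotimes_k\mathcal N(\lambda^kN_k,1-\lambda^{2k})\qquad\text{and}\qquad\bigotimes_k\mathcal N(0,1).$$

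The relative entropy of the first measure with respect to the second is at most $\frac12\sum_k\lambda^{2k}(N_k^2+1)$. Pinsker's inequality gives $D_r\le\frac12\sum_k\lambda^k(|N_k|+1)$, and the claim follows. □

*Proof of Proposition 4.1.* Let $r_j=2^{-j}$, and let $n$ be maximal with $r_n\ge4\rho$. Put $A'_0=A_{r_0}$ and $A'_j=A_{r_j}\setminus A_{r_{j-1}}$. Then $A'_j\in\mathcal G_{r_j}$, and $f_*$ is $\mathcal G_{r_j}$-measurable on $A'_j$.

Let $\psi$ be a measurable function with values in $[0,1]$, and let $\bar\xi^\rho$ be a copy of $\xi^\rho$ independent of $\mathfrak h$. Conditioning on $\mathcal G_{r_j}$ on each $A'_j$ gives

$$\big|\mathbb E\psi(\xi^\rho,f_*)-\mathbb E\psi(\bar\xi^\rho,f_*)\big|\le\mathbb Q(A_{r_n}^c)+\sum_{j=0}^n\mathbb E\big[\mathbf 1_{A'_j}D_{r_j}\big].$$

For $a'\in(a,\alpha)$, Lemma 4.4 gives $\mathbb Q(A'_j)\le Cr_j^{a'}$. By Hölder's inequality and Lemma 4.5 with large $q$, the $j$-th summand is at most $C\rho\,r_j^{a-1}$. Since $a<1$ and $4\rho\le r_n<8\rho$, the whole right side is at most $C\rho^a$. □

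## 4.3 Proof of Theorem 2.1

*Part (a).* Here $\kappa=2\sigma^2\le4$. By Lemma 3.3 and (L2), $K_{\tau^*}$ is almost surely a simple arc starting at $0$. Its initial subarcs are exactly the hulls $K_t$, $t\le\tau^*$. Each subarc determines $f_t$, as the conformal map of its complement onto $\mathbb H$ that sends the tip to $0$ and satisfies $f_t(z)/z\to1$. By (3.3), the points

$$\big(-\log f_t'(1),\,-\log f_t(1)\big),\qquad t\le\tau^*,$$

form the graph of $\omega$. Finally, $\sigma W_t=\omega_T-\omega_{T-t}-g(\theta)t$. So $K_{\tau^*}$ determines $W[0,T]$. Lemma 3.2, with the measurability argument given there, proves (a).

For part (b), note that $\alpha/2=1/2-1/\sigma^2$. The path $Y=\omega|_{[0,\delta]}$ generates the same $\sigma$-field as $W[T-\delta,T]$. Hence $L(T,\delta)=\beta_{\mathbb P}(Y,f_*)$.

*Upper bound for the last window.* Fix $\epsilon\in(0,1/2)$ and let $\rho=\delta^{1/2-\epsilon}$. Outside an event whose probability decays faster than every power of $\delta$, we have $\sup_{s\le\delta}|\omega_s|\le\delta^{(1-\epsilon)/2}$. For small $\delta$, (3.2) and (L1) then give $R_{c(\delta)}<\rho$, so that $Y$ can be read off from $\xi^\rho$. Changing a variable on an event of probability $p$ changes $\beta$ by at most $2p$. Proposition 4.1 therefore implies $\beta_{\mathbb Q}(Y,f_*)\le C\rho^a$.

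Put $\Delta=\|\mathcal L_{\mathbb Q}(Y|\mathcal C)-\mathcal L_{\mathbb Q}(Y)\|\le1$. Since $\Lambda$ is $\mathcal C$-measurable, the conditional law of $Y$ given $\mathcal C$ is the same under $\mathbb P$ and $\mathbb Q$. In particular $\|\mathcal L_{\mathbb P}(Y)-\mathcal L_{\mathbb Q}(Y)\|\le\mathbb E_{\mathbb P}\Delta$. Thus, for all $q>1$,

$$L(T,\delta)\le2\,\mathbb E_{\mathbb Q}[\Lambda\Delta]\le C_q(\mathbb E_{\mathbb Q}\Delta)^{1-1/q}\le C\rho^{a(1-1/q)}.$$

As $a<\alpha$, $\epsilon$ and $q$ are arbitrary, $L(T,\delta)\le\delta^{\alpha/2+o(1)}$.

*Upper bound for the other windows.* Let $\delta<t_0\le t\le T$, and let $\Phi_{s,t}$ be the flow of (1.2) from time $s$ to time $t$. Then

$$\Phi=\Phi_{t,T}\circ\Phi_{t-t_0,t}\circ\Phi_{0,t-t_0}.$$

The pair of outer maps is independent of $W[t-t_0,t]$. Composing with them cannot increase total variation distances, so

$$L(t,\delta)\le\beta\big(W[t-\delta,t],\Phi_{t-t_0,t}\big).$$

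The right side does not depend on $t$. It is the leakage of the last window for epoch length $t_0$, which we have just bounded.

*Lower bound.* Let $x=\sqrt\delta<1$, and consider

$$E_1=\{\tau_x\le c(\delta)\},\qquad E_2=\{\tau_x>\tau^*\}=\{\overline{K_{\tau^*}}\cap[x,\infty)=\emptyset\}.$$

These events are disjoint, with $E_1\in\sigma(Y)$ and $E_2\in\mathcal C$. Therefore $L(T,\delta)\ge\mathbb P(E_1)\mathbb P(E_2)$.

Since $c(\delta)/\delta\to1/2$, scaling gives $\liminf_{\delta\downarrow0}\mathbb Q(E_1)\ge\mathbb Q(\tau_1\le1/4)>0$. By the Cauchy–Schwarz inequality, $\mathbb P(E_1)\ge\mathbb Q(E_1)^2/\mathbb E_{\mathbb Q}\Lambda^{-1}$ is also bounded away from $0$.

The $\mathbb Q$-local martingale $f_{t\wedge\tau_x\wedge\tau^*}(x)^\alpha$ is dominated by the integrable variable $\sup_se^{-\alpha\omega_s}$, because $f_t(x)\le f_t(1)$. Optional stopping and Hölder's inequality give

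$$x^\alpha=\mathbb E_{\mathbb Q}\big[f_*(x)^\alpha\mathbf 1_{E_2}\big]\le\mathbb E_{\mathbb P}\big[\Lambda^{-1}e^{-\alpha\omega_T}\mathbf 1_{E_2}\big]\le C_q\,\mathbb P(E_2)^{1-1/q}$$

for all $q>1$. Hence $L(T,\delta)\ge\delta^{\alpha/2+o(1)}$.

*Absence of atoms.* Let $J$ be the total mass of the atoms of $\mathcal L(W[s,t]\,|\,\mathcal C)$. For $\delta<t-s$, the atoms of $\mathcal L(W[t-\delta,t]\,|\,\mathcal C)$ have total mass at least $J$. Wiener measure has no atoms, so $\mathbb EJ\le L(t,\delta)$, which tends to $0$. □

# 5 The discrete algorithm and linear regression

## 5.1 Proof of Corollary 2.2

By Donsker's theorem and Skorokhod's representation, we may assume that $W^N\to W$ uniformly, almost surely. Let $X_0=\chi_0$. Recursion (2.1) is the Euler scheme for (1.2) with $W^N$ in place of $W$. Since $g$ is bounded and Lipschitz, Gronwall's lemma gives

$$\max_{k\le m}|\chi_{kN}-X_{kT}|\le C_m\big(h+\|W^N-W\|_\infty\big).$$

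The limit in the corollary therefore equals $\mathbb E[1\wedge\|\Psi(X_T,\dots,X_{mT})-W\|_\infty]$.

The limits in probability of Lipschitz functions of finitely many checkpoints are exactly the $\mathcal C$-measurable random elements of $C[0,T]$. So the infimum vanishes if and only if $W$ is $\mathcal C$-measurable. By Theorem 2.1 this happens if and only if $\sigma^2\le2$. □

## 5.2 Proof of Proposition 2.3

In an orthonormal eigenbasis of $\Sigma$, the equation splits into independent scalar equations. We may thus assume that $\Sigma=\lambda>0$ is a number. A family of Wiener integrals determines $W[0,T]$ if and only if its integrands span a dense subspace of $L^2[0,T]$.

If $u=1$, then

$$X_{(m+1)T}-\theta=e^{-\lambda T}(X_{mT}-\theta)+\sigma\sqrt\lambda\int_0^Te^{-\lambda(T-s)}dW_s.$$

Only one Wiener integral appears, which proves (a).

For (b), put $q=h\lambda$. Variation of constants, as in [1, Section 3], gives

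$$d\big[(1+t/h)^q(X_t-\theta)\big]=\sigma\sqrt\lambda\,(1+t/h)^{q-1}d\hat W^T_t.$$

The checkpoints thus generate the same $\sigma$-field as the integrals

$$\int_0^T(1+z_ms)^{q-1}dW_s,\qquad z_m=\frac1{h+mT},\quad m\ge0.$$

If $q$ is an integer, all integrands are polynomials of degree less than $q$, so their span is not dense.

Otherwise, let $\psi\in L^2[0,T]$ be orthogonal to all of them. The function

$$z\mapsto\int_0^T\psi(s)(1+zs)^{q-1}ds=\sum_{k\ge0}\binom{q-1}kz^k\int_0^T\psi(s)s^k\,ds$$

is holomorphic near $0$ and vanishes along $z_m\to0$. Hence it vanishes identically. None of the binomial coefficients is zero, so all moments of $\psi$ vanish and $\psi=0$. □

# 6 Conclusion and Outlook

Because SGDo repeats its noise, a sequence of scalar checkpoints can contain the entire data path. For logistic regression with a binary covariate, the diffusion approximation has this property exactly when $h\sigma_\varepsilon^2\le2$. Beyond that value, the leakage of short windows decays with exponent $1/2-1/(h\sigma_\varepsilon^2)$.

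These statements concern the information in the checkpoints. We have not bounded the number of epochs or the numerical precision needed for a given accuracy. The reconstruction uses analytic continuation, and we expect it to be badly conditioned.

For $2<\sigma^2<4$ the associated SLE has cut points, while for $\sigma^2\ge4$ it has none [12]. This suggests a second transition at $\sigma^2=4$, concerning whether $W$ can still be recovered at exceptional times. Another open problem is to treat general covariates or weight decay. The epoch map is then no longer an exact Loewner map of the form (3.1), and we do not know whether a hidden phase survives.
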